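\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\qe}{q_{\rm e}}
\newcommand{\qd}{q_{\rm d}}
\newcommand{\er}{\epsilon_{\rm r}}
\newcommand{\es}{\epsilon_{\rm s}}
\newcommand{\Cs}{C_{\rm s}}
\newcommand{\rlz}{\rho_{\rm LZ}}
\allowdisplaybreaks

\begin{document}
\title{How Many Encoder States Break the Lempel--Ziv Converse for the Wiretap Channel?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav's converse for the degraded wiretap channel bounds the bandwidth expansion factor from below by the Lempel--Ziv complexity of the source sequence divided by the secrecy capacity. We study how much encoder memory this bound withstands. The machines work on chunks of fixed length, the decoder has $n^{o(1)}$ states, reliability is required along the given sequence of length $n$, and the normalized maximum mutual information must be small at all lengths from $n$ on. For encoders with random state transitions, the critical number of states is $(\log n)^{1/2+o(1)}$, provided that the secrecy capacity is below the capacity of the main channel. The bound holds for $o(\sqrt{\log n/\log\log n})$ states, whereas $O(\sqrt{\log n})$ states suffice to send certain sequences at the full capacity of the main channel. For encoders with deterministic transitions and $n^{a+o(1)}$ states, $0\le a<1$, we find the best possible asymptotic bound in terms of Lempel--Ziv complexity, for vanishing error and leakage. It has a single-letter form, which also gives the required rate of local randomness.
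\end{abstract}

\section{Introduction}

Wyner \cite{Wyner} showed that a source of entropy $H$ can be conveyed reliably and securely over a degraded wiretap channel with about $H/\Cs$ channel uses per symbol, and no fewer, where $\Cs$ is the secrecy capacity. Csisz\'ar and K\"orner \cite{CK} added a common message and removed the degradedness assumption. The amount of randomness that the encoder needs was studied by Bloch and Kliewer \cite{BK} and by Watanabe and Oohama \cite{WO}.

In the individual-sequence theory of Ziv and Lempel \cite{ZL,Ziv80}, the source has no distribution. The machines may be designed for the very sequence that they process, and only their limited number of states keeps the problem from being trivial. Keyed ciphers are treated this way in \cite{M13,M25}. Merhav \cite{M21} brought the wiretap channel into this theory, measuring secrecy by the maximum mutual information over all input distributions. Up to small terms, his converse states that the bandwidth expansion factor $\lambda$ satisfies
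\begin{equation}\label{merhav}
\lambda\Cs\ge\rlz(u^n),
\end{equation}
where $\rlz(u^n)$ is the Lempel--Ziv (LZ) complexity of the sequence $u^n$. The small terms depend on the number $\qd$ of decoder states, but not on the number $\qe$ of encoder states, and \cite{M21} concludes that the encoder's memory is irrelevant. The encoder states there evolve deterministically; random transitions are mentioned in a footnote. We know of no later work on the role of $\qe$ in this bound.

In this work we ask how far (\ref{merhav}) extends when reliability is required along the given sequence. As explained in Section \ref{setting}, this is the reading under which LZ compression can help. Some limit on $\qe$ is then necessary. An encoder with $n$ states can ignore its input and play back ordinary channel codewords for $u^n$. It leaks nothing, and it works at the capacity $C$ of the main channel. The question is how few states are enough to exceed $\Cs$.

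Our first result is a converse for encoders with random transitions, in which the encoder's memory costs $O(\qe^2\log\log n/\log n)$. Our second result is an encoder with $O(\sqrt{\log n})$ states that works at the rate $C$ on a suitable sequence, even one that the LZ algorithm can hardly compress. Together, they locate the threshold to within a factor of order $\sqrt{\log\log n}$. Our third result concerns deterministic transitions. Here (\ref{merhav}) holds for $\qe=n^{o(1)}$, and for $\qe=n^{a+o(1)}$ we determine the exact quantity that replaces $\Cs$, jointly with the rate of local randomness.

Several ingredients come from elsewhere. Lemmas \ref{variation} and \ref{perturb} are Markov-chain versions of known bounds for the coin problem on branching programs of small width \cite{BV,Steinberger,CGR,CHRT}. We prove them directly, since we need general stochastic matrices and an explicit dependence on the width. The example uses Rabin's conversion of digits into a probability \cite{Rabin}, Valiant's amplification tree \cite{Valiant} with its evaluation in small width (see \cite{BGZ}), and the classical device of checking a counter by guessing where it errs \cite{MS}. Probabilistic automata that single out a given word are studied in \cite{Gill,KH}. Three states suffice if the gap in acceptance probability may be arbitrarily small \cite{KH}, but such a gap is of no use here.

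Section \ref{ndps} fixes the notation and the model. Section \ref{results} presents the results on random transitions, and Section \ref{det} treats deterministic ones. All proofs are in Section \ref{proofs}.

\section{Notation, Definitions, and Problem Setting}\label{ndps}

\subsection{Notation}

Random variables are written in capitals, and $u^n=(u_1,\ldots,u_n)$. We write $\log$ for the binary logarithm and $x^+=\max\{x,0\}$. Distributions on states are row vectors, and inequalities between matrices are entrywise. The \emph{distance} between two distributions is the largest difference between the probabilities that they give to an event.

The incremental parsing of \cite{ZL} cuts $u^n$ into phrases, each being the shortest string that is not yet a phrase; the last one may be incomplete. If there are $c$ phrases, then $\rlz(u^n)=(c\log c)/n$.

The source alphabet has size $\alpha\ge2$. With $h_2$ denoting the binary entropy function, let $\Delta(\epsilon)=h_2(\epsilon)+\epsilon\log(\alpha-1)$ for $\epsilon\le1-1/\alpha$, and $\Delta(\epsilon)=\log\alpha$ otherwise. This function is concave and nondecreasing.

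\subsection{Definitions and Problem Setting}\label{setting}

The main channel $X\to Y$ and the wiretap channel $Y\to Z$ are memoryless and have finite alphabets. We set $C=\max I(X;Y)$ and $\Cs=\max[I(X;Y)-I(X;Z)]$.

The encoder has $\qe$ states and a fixed initial state. In state $s$, it reads a chunk $\tilde u$ of $k$ source symbols, and draws $m$ channel inputs $\tilde x$ and its next state $s'$ from a time-invariant law $P(\tilde x,s'|\tilde u,s)$. It has \emph{deterministic transitions} if $s'$ is a function of $(\tilde u,s)$. Such an encoder \emph{uses $j$ random bits} if $\tilde x$ is a function of $\tilde u$, $s$ and $j$ fresh fair bits.

The decoder is a deterministic machine with $\qd$ states. From each $m$ outputs of the main channel and its state, it computes its next state and the estimates $V_i$ of the corresponding $k$ source symbols. The bandwidth expansion factor is $\lambda=m/k$. Source lengths are multiples of $k$. The integers $k$ and $m$ stay fixed as $n$ grows, while the machines may depend on $n$ and on $u^n$.

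We call a system \emph{$(\er,\es)$-admissible for $u^n$} if it meets two requirements.
\begin{enumerate}
\item \emph{Reliability.} When the input is $u^n$,
\begin{equation}\label{rel}
\frac1n\sum_{i=1}^n\Pr\{V_i\ne u_i\}\le\er .
\end{equation}
\item \emph{Security.} With the maximum taken over all input distributions $\mu$,
\begin{equation}\label{sec}
\max_\mu I_\mu(U^{n'};Z^{\lambda n'})\le n'\es\qquad\mbox{for all }n'\ge n .
\end{equation}
\end{enumerate}

Both requirements call for a comparison with \cite{M21}. There, reliability is worded for every chunk and every pair of states. Taken literally, this makes the system reliable for a uniformly distributed input, so Wyner's converse gives $\lambda\Cs\ge\log\alpha-\Delta(\er)-\es$. Our examples do not contradict that statement. But it does not involve $u^n$, and it rules out the savings of the LZ scheme proposed in \cite{M21}. We therefore use (\ref{rel}), which is the quantity that enters the proof in \cite{M21}.

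Security is required in \cite{M21} for all sufficiently large lengths, and we take this to include the length at hand. Otherwise, a two-state encoder that transmits in the clear and switches off for good at a tiny rate would count as secure.

\section{Results}\label{results}

We begin with the converse, which applies to all encoders of Section \ref{setting}.

\begin{theorem}\label{thm1}
There is a constant $A$, depending only on $\alpha$ and $k$, such that for $n\ge4$, every system that is $(\er,\es)$-admissible for $u^n$ satisfies
\[
\lambda\Cs\ge\rlz(u^n)-\Delta(\er)-\es-A\cdot\frac{\qe^2\log\log n+\log\qd}{\log n}.
\]
\end{theorem}

A machine with $q$ states usually costs a term of order $\log q$ in such bounds. The next theorem shows that the exponent $2$ of $\qe$ cannot be lowered.

\begin{theorem}\label{thm2}
Let $0<\rho\le\log\alpha$, let $\lambda$ be rational with $\lambda C>\rho$, and let $\delta>0$. There are integers $k$ and $m=\lambda k$ and a constant $A'$ with the following property. For every large $n$, there are a sequence $u^n$ with $\rlz(u^n)\ge\rho-\delta$ and a system with
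\[
\qe\le A'\sqrt{\log n},\qquad \qd=1,
\]
that is $(\delta,\delta)$-admissible for $u^n$, whatever the wiretap channel.
\end{theorem}

\noindent{\bf Discussion.}

\medskip\noindent
1. \emph{The threshold.} Let $\Cs<C$ and $\qd=n^{o(1)}$. Then (\ref{merhav}) holds, up to $\Delta(\er)+\es+o(1)$, if $\qe=o(\sqrt{\log n/\log\log n})$, and it fails for some $\qe=O(\sqrt{\log n})$. We have not closed the remaining factor of $\sqrt{\log\log n}$. The failure is as large as possible, since with such decoders $\lambda C\ge\rlz(u^n)-\Delta(\er)-o(1)$ is necessary even without secrecy (cf.\ \cite{Ziv80}; this also follows from (P2) and the second inequality in (\ref{ziv}) below).

\medskip\noindent
2. \emph{What the example does.} The encoder sends its input with an ordinary channel code. Meanwhile, it runs random checks that the input belongs to a small set containing $u^n$, and it falls silent for good if they fail. Its output therefore has little entropy under every input distribution. If $Z=Y$, the wiretapper recovers $u^n$ just as well as the legitimate receiver does. Thus, with this many states, (\ref{sec}) no longer protects the particular sequence being sent, even if its LZ complexity is nearly maximal.

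\medskip\noindent
3. \emph{Why the square appears.} The distribution of the encoder's state has $\qe$ coordinates, and by amplifying small biases, the encoder can act on about $\qe$ digits of each. The converse shows that it cannot exploit more than $O(\qe\log\log n)$ digits of each.

\section{Deterministic Transitions and Local Randomness}\label{det}

Deterministic transitions require many more states, and here the whole trade-off can be found. In this section, $T$ is a finite-valued random variable such that $T\to X\to Y\to Z$ is a Markov chain.

\begin{theorem}\label{thm3}
Let $0\le a<1$, and consider encoders with deterministic transitions.

(a) Fix $k$, $m$, $\er$ and $\es$. As $n\to\infty$, consider sequences $u^n$ and systems that are $(\er,\es)$-admissible for them, with $\qe\le n^{a+o(1)}$ and $\qd=n^{o(1)}$. For each $n$ there is a pair $(T,X)$ such that
\begin{align}
(1-a)\rlz(u^n)&\le\lambda I(X;Y|Z,T)+\Delta(\er)+\es+o(1),\label{d1}\\
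\rlz(u^n)&\le\lambda[I(T;Y)+I(X;Y|Z,T)]+\Delta(\er)+\es+o(1),\label{d2}
\end{align}
and, if the encoder uses $j$ random bits,
\begin{equation}\label{d3}
j\ge mI(X;Z|T)-k\es-o(1).
\end{equation}

(b) Let $0<\rho\le\log\alpha$, a rational $\lambda$ and a pair $(T,X)$ satisfy
\[
(1-a)\rho<\lambda I(X;Y|Z,T),\qquad \rho<\lambda[I(T;Y)+I(X;Y|Z,T)].
\]
For every $\delta>0$ there are integers $k$ and $m=\lambda k$ such that, for every large $n$, some $u^n$ with $\rlz(u^n)\ge\rho-\delta$ has a $(\delta,\delta)$-admissible system with $\qe=O(n^a)$, $\qd=1$ and $j\le m[I(X;Z|T)+\delta]$.
\end{theorem}

For vanishing $\er$ and $\es$, the best bound of the form (\ref{merhav}) is therefore $\lambda C(a)\ge\rlz(u^n)$, where
\[
C(a)=\sup_{(T,X)}\min\left\{\frac{I(X;Y|Z,T)}{1-a},\ I(T;Y)+I(X;Y|Z,T)\right\}.
\]
We have $C(0)=\Cs$. If $\Cs>0$, time sharing between $T=X$ and a constant $T$ gives
\[
\frac1{C(a)}\le\frac aC+\frac{1-a}{\Cs}.
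\]
So if $0<\Cs<C$, then $C(a)>\Cs$ for every $a>0$, and $C(a)\to C$ as $a\to1$. For a noiseless binary main channel followed by erasures of probability $p$, we have $I(X;Y|Z,T)=pH(X|T)$, which yields $C(a)=p/(1-a+ap)$.

Inequality (\ref{d3}) is the counterpart of \cite[Theorem 2]{M21}, and it does not require $\lambda$ to be minimal. Part (a) uses (\ref{sec}) at only one length $n'\ge n$, which may be arbitrarily large. It therefore also holds under the security requirement as worded in \cite{M21}.

The dependence on $\qe$ enters at the step of \cite{M21} where the security constraint is applied to a single block. The encoder's state at the start of a block is correlated with the block, and the constraint controls only the leakage conditioned on that state; see (\ref{condleak}).

\section{Proofs}\label{proofs}

Four elementary facts are used throughout.
\begin{itemize}
\item[(P1)] If $W\to X^M\to Y^M\to Z^M$ is a Markov chain, then \cite{Wyner}
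\[
I(W;Y^M)-I(W;Z^M)\le I(X^M;Y^M)-I(X^M;Z^M)\le M\Cs .
\]
\item[(P2)] Let $W$ consist of $K$ symbols of $u^n$, forming consecutive whole chunks, at a random position that is independent of the run. Let $Y^{\lambda K}$ be the corresponding output and $\epsilon$ the expected error rate there. Then $H(W|Y^{\lambda K})\le K\Delta(\epsilon)+\log\qd$. This is Fano's inequality, as the estimate is a function of $Y^{\lambda K}$ and one decoder state.
\item[(P3)] The number of phrases is $c=O(n/\log n)$ \cite{ZL}. Hence $\rlz(u^n)=O(1)$ and $c\log(en/c)=O(n\log\log n/\log n)$.
\item[(P4)] If no string of length $L$ occurs more than $L'$ times in $u^n$, then $c\ge n/(L+L')$. Indeed, all nonempty prefixes of a phrase are phrases, so a phrase of length $L+i$ yields $i+1$ occurrences of its first $L$ symbols.
\end{itemize}

\subsection{Two Lemmas on Markov Chains}

Let $n\ge2$, $b\le n$ and $\Lambda=\ln(2n^2)$. The chains below need not be homogeneous.

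\begin{lemma}\label{variation}
Let $S_0,\ldots,S_b$ be a Markov chain with transition matrices $A_t$ and at most $q$ states at each time. Let $h_t$ be $[0,1]$-valued functions with $h_t=A_th_{t+1}$, and let $\bar h=\bE h_0(S_0)$. Then
\[
V:=\sum_{t<b}\bE|h_{t+1}(S_{t+1})-h_t(S_t)|\le\omega_q\bar h+\frac1n,\qquad\omega_q=(6\Lambda)^{q-1}-1 .
\]
\end{lemma}

\noindent\emph{Proof.} We use induction on $q$. For $q=1$, $V=0$. For $q>1$, we remove one state by a change of measure.

Let $a_t=\min_sh_t(s)$, $g_t=h_t-a_t$ and $\delta_t=a_t-a_{t+1}$. Then $\delta_t\ge0$, $\sum_t\delta_t\le a_0\le\bar h$, and $A_tg_{t+1}=g_t+\delta_t$. Let $\epsilon=1/(2n^2)$ and $f_t=\ln\max\{1,g_t/\epsilon\}\in[0,\Lambda]$. We omit the arguments $S_t$.

From $y-x\le y\ln(y/x)$ we get $(g_{t+1}-g_t)^+\le\epsilon+g_{t+1}(f_{t+1}-f_t)^+$. The increment $h_{t+1}-h_t$ has mean zero and is at most $g_{t+1}-g_t$. Hence
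\begin{equation}\label{V1}
V\le\frac1n+2\sum_t\bE\,g_{t+1}(f_{t+1}-f_t)^+ .
\end{equation}

Let $p_t$ be the law of $S_t$. Where $g_t(s)+\delta_t>0$, define a stochastic row $A'_t(s,\cdot)$ by
\[
A_t(s,s')g_{t+1}(s')=[g_t(s)+\delta_t]A'_t(s,s').
\]
For the other states $s$, the left side vanishes. Substitute this identity in (\ref{V1}). The terms with $\delta_t$ contribute at most $\Lambda\bar h$ to the sum.

For the other terms, note that the measures $m_t(s)=p_t(s)g_t(s)$ satisfy $m_{t+1}=m_tA'_t+\delta_tp_tA'_t$. Thus $(m_t)$ is a superposition of chains with transitions $A'_t$, started at various times, whose total mass is $\bar h-a_0+\sum_t\delta_t\le\bar h$. Each of these chains stays in the sets $\{s:g_t(s)>0\}$, which have at most $q-1$ elements. Writing $\bE'$ for expectation under such a chain, we obtain
\begin{equation}\label{V2}
V\le\frac1n+2\bar h\Big[\Lambda+\max\,\bE'\sum_t(f_{t+1}-f_t)^+\Big],
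\end{equation}
where the maximum is over these chains and the sum begins at the starting time.

The function $x\ln\max\{1,x/\epsilon\}$ is convex. By Jensen's inequality, the drift $\theta_t=A'_tf_{t+1}-f_t$ is therefore nonnegative. Also, $\theta_t\le\Lambda$ and $\bE'\sum_t\theta_t\le\Lambda$. Since $f_t=\bE'[f_b-\sum_{l=t}^{b-1}\theta_l\,|\,S_t]$,
\[
f_{t+1}-f_t=\theta_t+\partial_t(f_b)-\sum_{l=t+1}^{b-1}\partial_t(\theta_l),\qquad\partial_t(\xi):=\bE'[\xi|S_{t+1}]-\bE'[\xi|S_t].
\]
The $\partial$-terms are the increments of at most $n$ martingales with values in $[0,\Lambda]$, whose means add up to at most $2\Lambda$. Apply the induction hypothesis to each of them, divided by $\Lambda$. The positive and negative parts of an increment have equal means, so
\[
\bE'\sum_t(f_{t+1}-f_t)^+\le\Lambda+\tfrac12(2\Lambda\omega_{q-1}+\Lambda).
\]
By (\ref{V2}), $V\le1/n+(5\Lambda+2\Lambda\omega_{q-1})\bar h\le1/n+\omega_q\bar h$. $\Box$

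\begin{lemma}\label{perturb}
Let $A_t$ and $B_t$, $0\le t<b$, be stochastic $q\times q$ matrices with $|B_t-A_t|\le\gamma A_t$, where $\gamma\le1/2$. For every distribution $p$, the distance between $pA_0\cdots A_{b-1}$ and $pB_0\cdots B_{b-1}$ is at most $2\gamma(6\Lambda)^{q-1}$.
\end{lemma}

\noindent\emph{Proof.} For $x\in[0,1]$, consider the chain with initial law $p$ and matrices $A_t^x=A_t+x(B_t-A_t)$, so that $|B_t-A_t|\le2\gamma A_t^x$. Let $p_t$ be its marginals, and let $h_t(s)$ be the probability of ending in a given set $E$ from state $s$ at time $t$. The rows of $B_t-A_t$ sum to zero, so
\[
\frac{d}{dx}\Pr\{S_b\in E\}=\sum_t\sum_{s,s'}p_t(s)(B_t-A_t)(s,s')[h_{t+1}(s')-h_t(s)].
\]
By Lemma \ref{variation}, the absolute value is at most $2\gamma V\le2\gamma(6\Lambda)^{q-1}$. Integrate over $x$. $\Box$

\subsection{Proof of Theorem \ref{thm1}}

We build an input distribution by replacing each phrase of $u^n$ with a random phrase that affects the encoder in nearly the same way. Implied constants depend only on $\alpha$ and $k$. Write $q=\qe$. We may assume that $n$ is large and $q^2\le\log n$, since otherwise the claim follows from (P3) for a large enough $A$.

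\medskip\noindent\emph{Step 1: Pieces.}
Round each phrase boundary up to a multiple of $k$ and drop the empty pieces. This cuts $u^n$ into pieces $w_1,\ldots,w_b$ made of whole chunks. Only phrases shorter than $k$ can disappear, so $c-O(1)\le b\le c$. A piece determines its phrase up to $O(1)$ possibilities, so each string occurs $O(1)$ times as a piece.

Let $\Pi_i$ be the transition matrix of the encoder's state on input $w_i$. Let $A_i$ be obtained by mixing each row of $\Pi_i$ with the uniform distribution, the latter having weight $\eta=n^{-3}$. Let $p_1$ be obtained in the same way from the law of the initial state, and set $p_{i+1}=p_iA_i$. In the \emph{true run}, with input $u^n$, the law of the state before piece $i$ is within distance $n\eta$ of $p_i$. The matrix $F_i(s,s')=p_i(s)A_i(s,s')$ has entries in $[(\eta/q)^2,1]$, row sums $p_i$ and column sums $p_{i+1}$.

\medskip\noindent\emph{Step 2: Labels.}
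View $F_i$ as edge weights on the complete bipartite graph of rows and columns, and choose a spanning tree of maximum weight. Deleting a tree edge $e$ splits the vertices into two sides. For any matrix $F$, let $\phi_e(F)$ be the total of the row sums minus the total of the column sums, taken over the side that contains the row of $e$.

Equivalently, $\phi_e(F)$ is a signed sum of the entries that cross the cut. The only tree edge among them is $e$, and its sign is positive. By the maximality of the tree, every entry of $F_i$ across the cut is at most $F_i(e)$. Hence $|\phi_e(F_i)|\le q^2F_i(e)$.

Let $\gamma=(6\Lambda)^{-q}(\log n)^{-2}$, and let $f_e$ be the power of two with $f_e\le F_i(e)<2f_e$. The \emph{label} of $i$ consists of:
\begin{itemize}
\item the length $|w_i|$ and the tree;
\item the numbers $f_e$ and $\lfloor\phi_e(F_i)/(\gamma f_e)\rfloor$, for each of the $2q-1$ tree edges;
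\item the numbers $\lfloor\log_{1+\gamma}p_i(s)\rfloor$, for each state $s$.
\end{itemize}
There are at most $(2q)^{2q}$ trees, and each of the $O(q)$ numbers has $O(\gamma^{-1}\log n)$ possible values. A positive integer-valued random variable with mean $n/b$ has entropy at most $\log(en/b)$. So the label of a uniformly random index has entropy at most $\log(en/b)+O(q^2\log\log n)$. Let $\mathcal C(i)$ be the class of indices with the same label as $i$. By (P3),
\begin{equation}\label{classes}
\sum_i\log|\mathcal C(i)|=b\log b-bH(\mbox{label})\ge n\rlz(u^n)-O\Big(\frac{nq^2\log\log n}{\log n}\Big).
\end{equation}

\medskip\noindent\emph{Step 3: Exchanging pieces.}
We claim that for $l\in\mathcal C(i)$ there is a stochastic matrix $B_{il}$ with
\begin{equation}\label{exchange}
p_iB_{il}=p_{i+1},\qquad|B_{il}-A_l|\le4q^2\gamma A_l .
\end{equation}
Let $G(s,s')=p_i(s)A_l(s,s')$. Since the labels agree, $|G-F_l|\le\gamma F_l$, and for each tree edge,
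\[
|\phi_e(F_i)-\phi_e(G)|\le|\phi_e(F_i)-\phi_e(F_l)|+|\phi_e(F_l-G)|\le(1+q^2)\gamma F_l(e)\le4q^2\gamma G(e).
\]
Form $G'$ by adding $\phi_e(F_i)-\phi_e(G)$ to the entry $e$ of $G$, for each tree edge $e$. Then $G'\ge0$ and $\phi_e(G'-F_i)=0$ for all tree edges.

Give each row a charge equal to its sum in $G'-F_i$, and each column a charge equal to minus its sum. The total charge is zero, so both sides of every tree cut have charge zero. The complement of a vertex is a disjoint union of such sides, so every vertex has charge zero. Thus $G'$ has row sums $p_i$ and column sums $p_{i+1}$, and $B_{il}(s,s')=G'(s,s')/p_i(s)$ satisfies (\ref{exchange}).

\medskip\noindent\emph{Step 4: The random input.}
Let $J_1,\ldots,J_b$ be independent, with $J_i$ uniform on $\mathcal C(i)$. Let $W_i=w_{J_i}$, and feed the encoder with $U^n=W_1\cdots W_b$, which has length exactly $n$. Let $\bar A_i$ and $\bar B_i$ be the averages of $A_l$ and $B_{il}$ over $l\in\mathcal C(i)$.

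The state before slot $i$ is independent of $J_i$, and its law $\pi_i$ is within distance $n\eta$ of $p_1\bar A_1\cdots\bar A_{i-1}$. By (\ref{exchange}), $p_i=p_1\bar B_1\cdots\bar B_{i-1}$ and $|\bar B_t-\bar A_t|\le4q^2\gamma\bar A_t$, so Lemma \ref{perturb} applies. Moreover, $p_i$ is within distance $\gamma$ of $p_l$ for every $l\in\mathcal C(i)$. Hence, for every such $l$, the distance between $\pi_i$ and the law of the state before piece $l$ in the true run is at most
\[
\tau:=2n\eta+\gamma+8q^2\gamma(6\Lambda)^{q-1}=O(1/\log n).
\]

\medskip\noindent\emph{Step 5: The leakage.}
Let $Z_{(i)}$ be the wiretapper's output in slot $i$ under the random input. Let $\hat Y_{(i)}$ and $\hat Z_{(i)}$ be the outputs during piece $J_i$ of an independent true run. By Step 4, given $J_i$, we can couple $Z_{(i)}$ and $\hat Z_{(i)}$ so that they differ with probability at most $\tau$. Conditioning on whether they differ gives
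\[
H(W_i|Z_{(i)})\le H(W_i|\hat Z_{(i)})+1+\tau|w_i|\log\alpha .
\]
Let $\epsilon_i$ be the average error rate of the true run on the pieces of $\mathcal C(i)$. By (P1) and (P2),
\[
H(W_i|\hat Z_{(i)})\le H(W_i|\hat Y_{(i)})+|w_i|\lambda\Cs\le\log\qd+|w_i|[\Delta(\epsilon_i)+\lambda\Cs].
\]
By Step 1, $H(W_i)\ge\log|\mathcal C(i)|-O(1)$. By concavity, $\sum_i|w_i|\Delta(\epsilon_i)\le n\Delta(\er)$. Since the $W_i$ are independent,
\[
n\es\ge\sum_iI(W_i;Z_{(i)})\ge\sum_i\log|\mathcal C(i)|-b[\log\qd+O(1)]-n[\Delta(\er)+\lambda\Cs+\tau\log\alpha].
\]
Together with (\ref{classes}) and (P3), this proves Theorem \ref{thm1}. $\Box$

\subsection{Proof of Theorem \ref{thm2}}

Let $D=\lfloor2^{k\rho}\rfloor-4$. Fix $k$ so large that $m=\lambda k$ is an integer, $D\ge2$, $(\log D)/k>\rho-\delta$, and the main channel has a code of length $m$ with $D+4$ words and maximal error probability at most $\delta/2$. The decoder of this code is our one-state decoder.

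Select $D+4$ chunks and call them \emph{letters}: the digits $0,\ldots,D-1$, two separate \emph{counter bits}, a comma, and a mark $\#$. The encoder treats every other chunk as $\#$. Fix an integer $G\ge3$ with $G>5(\log\alpha)/\delta$. Implied constants may now depend on everything except $n$. Set
\[
r=\lceil\sqrt{\log_Dn}\rceil,\qquad\varphi=\frac{\sqrt5-1}2,\qquad\gamma=2^{-Gr-2}D^{-2r},\qquad\xi=\frac1{28G}.
\]
Let $d$ be the least even integer with $(2\varphi)^d\gamma\ge\xi$. Since $2\varphi>1$, we have $d=\Theta(r)$.

\medskip\noindent\emph{Step 1: The sequence.}
A \emph{segment} is $r$ digits followed by a comma, and a \emph{word} is $r$ segments. A \emph{block} is a header followed by $G$ words. The header is $\#$ followed by a $d$-bit counter, least significant bit first. A block has $B=1+d+Gr(r+1)$ letters. It is \emph{clean} if its $G$ words are equal, and \emph{dirty} otherwise. A \emph{round} is $2^d$ consecutive blocks with counters $0,\ldots,2^d-1$.

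Let $u^n$ be the first $n/k$ letters of the following sequence. For $i=0,1,\ldots$, block $i$ is clean, its counter is $i\bmod2^d$, and its word lists the $r^2$ digits of $i$ in base $D$, most significant first. There are enough words, as $D^{r^2}\ge n$.

Any $L=r(r+1)+d+1$ consecutive letters contain at least $r^2$ digits. The commas determine the place of the first digit within its segment, which leaves $Gr$ possible places within its block, say block $i$. Given that place, the digits reveal the low-order digits of $i$, and the remaining digits of either $i$ or $i+1$, where we know which. This determines $i$. So a string of $L$ letters occurs at most $Gr$ times, and a string of $k(L+1)$ source symbols at most $kGr$ times. By (P4), $\rlz(u^n)\ge(\log D)/k-o(1)$, which exceeds $\rho-\delta$ for large $n$.

\medskip\noindent\emph{Step 2: Three format tests.}
A \emph{test} is an automaton that can be launched at any letter and raises at most one alarm.
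\begin{itemize}
\item[T1.] It requires a comma or a $\#$ among the first $r+d+1$ letters. From there on, it requires that each $\#$ be followed by $d$ counter bits and a segment, and each comma by a segment or a $\#$.
\item[T2.] It raises an alarm on seeing more than $Gr$ commas without a $\#$, or fewer than $Gr$ commas between two successive marks $\#$.
\item[T3.] It waits for a $\#$ and picks $i\in\{0,\ldots,d-1\}$ uniformly. From the current counter, it predicts bit $i$ of the next one: this bit flips exactly when all lower bits are $1$. It raises an alarm if the prediction fails.
\end{itemize}
In T3, the index is kept in a \emph{pointer}, a register modulo $d$ that decreases by one after each counter bit and ignores other letters. If the pointer holds $i$ at the mark, it is zero when bit $i$ arrives, and it holds $i$ again after the header. Thus each test has $O(r)$ states. None of them can raise an alarm on $u^n$.

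\medskip\noindent\emph{Step 3: A coin for each block.}
Start with a bit equal to $0$. On reading a digit $y$, keep the bit with probability $1/D$, set it to $1$ with probability $y/D$, and otherwise set it to $0$. After a segment $y_1\cdots y_r$, the bit is $1$ with probability $x=\sum_ty_tD^{t-r-1}$. Distinct segments have values of $x$ at least $D^{-r}$ apart.

To \emph{toss the coin} of a block, select each successive segment with probability $1/2$ until one is selected. Generate two independent bits $\beta_1,\beta_2$ from it. By counting commas, find the segment $r$ places later, and generate $\beta_1',\beta_2'$ from it. At the next $\#$, output $1$ with probability $\varphi+\frac14(\beta_1-\beta_1')(\beta_2-\beta_2')$ if both segments were read, and with probability $\varphi$ otherwise.

This takes $O(r)$ states. If $x_i$ is the value of segment $i$, the output is $1$ with probability
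\[
\varphi+\frac14\sum_{i=1}^{(G-1)r}2^{-i}(x_i-x_{i+r})^2 .
\]
This equals $\varphi$ for a clean block, and is at least $\varphi+\gamma$ for a dirty one.

\medskip\noindent\emph{Step 4: Amplification.}
Place the independent coins of a round at the leaves of a complete binary tree of NAND gates, of depth $d$. Since $1-\varphi^2=\varphi$, two children that equal $1$ with probabilities $\varphi+x$ and $\varphi+y$ have a parent that equals $1$ with probability $\varphi-\varphi(x+y)-xy$. If all blocks are clean, the root is $1$ with probability $\varphi$. If a fraction $\nu$ of them is dirty, we claim that
\begin{equation}\label{root}
\Pr\{\mbox{root}=1\}\ge\varphi+\xi\nu-14\xi^2 .
\end{equation}

Let $\xi_i=\xi(2\varphi)^{i-d}$. As $d$ is even, the root is a nondecreasing function of the leaves. We may therefore lower the probability at each dirty leaf to exactly $\varphi+\xi_0$. We show by induction that at a node of height $i$, with a fraction $\nu'$ of dirty leaves below it, the probability is within $14\xi_i^2$ of $\varphi+(-1)^i\xi_i\nu'$. This holds at the leaves. If it holds at height $i$, then $|x|,|y|\le2\xi_i$, and the error at the parent is at most $(28\varphi+4)\xi_i^2\le14(2\varphi)^2\xi_i^2=14\xi_{i+1}^2$. This proves (\ref{root}).

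\medskip\noindent\emph{Step 5: Evaluating the tree with $O(r)$ states.}
At the end of block $t$ of a round, the automaton holds a pair $(i,v)$. The invariant is that the ancestor of leaf $t$ at height $i$ has value $v$, and that all left siblings of ancestors at heights $i$ and above have value $1$. Tossing a coin with outcome $v$ produces the pair $(0,v)$. The first block of the round is always tossed.

The next header carries $t+1\bmod2^d$. When its bit $i$ arrives, the automaton acts as follows.
\begin{itemize}
\item If a lower bit was $1$, then leaf $t+1$ lies below the same node. It keeps $(i,v)$ and skips the block.
\item If the lower bits are $0$, bit $i$ is $1$ and $v=1$, then a left child has ended with value $1$. It discards the pair and tosses the coin of the block.
\item Otherwise, either $v=0$, or the node is a right child whose sibling has value $1$. In both cases the parent has value $1-v$. It passes to $(i+1,1-v)$ and continues with bit $i+1$.
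\end{itemize}
Each case preserves the invariant. When $i=d$, the root is known. The next round begins with the all-zero counter, which may be the one just read. The index $i$ is kept in a pointer, and it is never needed while a coin is being tossed. So the numbers of states add, and $O(r+d)=O(r)$ states suffice.

We can now define the fourth test, with an integer constant $H\ge2$ to be chosen.
\begin{itemize}
\item[T4.] It waits for a header with counter zero, and evaluates the roots of $(G-2)H$ rounds. It raises an alarm if their average exceeds $\varphi+\xi/(4G)$.
\end{itemize}
This test also has $O(r)$ states. If a fraction at least $1/G$ of the blocks in these rounds is dirty, the expected average is at least $\varphi+\xi/(2G)$, by (\ref{root}). Let $\eta=\exp\{-(G-2)H\xi^2/(8G^2)\}$. By Hoeffding's inequality, the alarm then has probability at least $1-\eta$, while on $u^n$ it has probability at most $\eta$. Fix $H$ so that $22G^2\eta\le\min\{\delta/2,1\}$.

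\medskip\noindent\emph{Step 6: The encoder and its reliability.}
Let $Q=GH2^dB=n^{o(1)}$ and $F=n/(kQ)=n^{1-o(1)}$. While \emph{alive}, the encoder sends the codeword of the current letter. Once \emph{dead}, it sends a fixed codeword forever. It starts alive, with no test running.

Before each letter, with probability $1/Q$, a live encoder abandons its current test and launches one of the four tests, chosen uniformly. An alarm of T1, T2 or T3 kills the encoder. An alarm of T4 kills it with probability $\kappa=22G^2/F$, which is less than one for large $n$. Only one test runs at a time, so $\qe=O(r)=O(\sqrt{\log n})$.

On $u^n$, the expected number of launches is at most $F$, and each kills with probability at most $\eta\kappa$. The encoder dies with probability at most $22G^2\eta\le\delta/2$, so (\ref{rel}) holds with $\er=\delta$.

\medskip\noindent\emph{Step 7: Security.}
Cut an arbitrary input into \emph{frames} of $Q$ letters. A frame is \emph{legal} if no format test launched inside it can raise an alarm inside it. By T1 and T2, a legal frame has a $\#$ among its first $B$ letters. From there on, it consists of complete blocks followed by fewer than $B$ letters. By T3, these blocks have consecutive counters. A frame is \emph{good} if it is legal and at most $3H2^d$ of its complete blocks are dirty. Otherwise it is \emph{bad}.

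We claim that an encoder that enters a bad frame alive dies in it with probability at least $G/F$. We use the bound $(1-1/Q)^{Q-1}\ge1/e$.

If the frame is illegal, it suffices to launch the right test at the right letter, with the right index and no later launch in the frame. This has probability at least $1/(4eQd)$, which exceeds $G/F$ for large $n$.

If the frame is legal, consider the event that there is exactly one launch in it, of T4, among the first $Q/G$ letters. Its probability is at least $1/(4eG)$. The test then finishes inside the frame, since its rounds take $Q-2Q/G$ letters, and the wait and one further block take at most $(2^d+2)B\le Q/G$. These rounds omit at most $2H2^d$ blocks of the frame, so they contain at least $H2^d$ dirty blocks, a fraction at least $1/G$. The encoder dies with probability at least $\kappa/(8eG)\ge G/F$.

Consequently, for every input of any length, the expected number of bad frames entered alive is at most $F/G$.

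A good frame is specified by its two margins and its first counter ($O(B)$ bits), one flag per block, one word per clean block (at most $Q/G$ letters in all), and its dirty blocks (at most $3Q/G$ letters). This takes at most $[4/G+o(1)]Qk\log\alpha$ bits.

Now let the input have length $n'\ge n$ and any distribution. The channel input is determined by the time of death and the frames entered alive. Describe the good frames among them as above. Write out the bad ones, and a final incomplete frame, in full, and add one flag per frame. Entropy is at most expected description length, so
\begin{align*}
I(U^{n'};Z^{\lambda n'})\le H(X^{\lambda n'})&\le n'\Big[\frac4G+o(1)\Big]\log\alpha+\Big(\frac FG+1\Big)Qk\log\alpha+O(\log n')\\
&\le n'\Big[\frac5G+o(1)\Big]\log\alpha .
\end{align*}
For large $n$ this is at most $n'\delta$, uniformly in $n'\ge n$. This proves Theorem \ref{thm2}. $\Box$

\subsection{Proof of Theorem \ref{thm3}}

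\noindent{\bf Part (a).}
Choose a multiple $K$ of $k$ with $K\to\infty$, $\log\qd=o(K)$ and $K=o(\log n)$, and let $M=\lambda K$. Cut $u^n$ into $b=\lfloor n/K\rfloor$ blocks $w_i$ of length $K$ and a remainder. Let $s_i$ be the encoder's state before $w_i$.

The walk $s_1\to\cdots\to s_{b+1}$ decomposes into cycles and a simple path, and the path has fewer than $\qe=o(b)$ steps. Let $J$ be uniform on the steps that lie in the cycles. Let $(W,S)=(w_J,s_J)$, and let $X^M,Y^M,Z^M$ be the signals during block $J$. Note that $s_J$ and $s_{J+1}$ have the same law.

\medskip\noindent\emph{Step 1: Entropies.}
We first show, by a form of Ziv's inequality \cite{PWZ}, that
\begin{equation}\label{ziv}
H(W|S)\ge K[(1-a)\rlz(u^n)-o(1)],\qquad H(W)\ge K[\rlz(u^n)-o(1)].
\end{equation}
Let $\hat P(w|s)$ be the empirical conditional law of all $b$ pairs $(w_i,s_i)$. For each of the $c'\ge c-1$ complete phrases, let $\ell$ be the number of whole blocks inside it, and let $\pi$ be the product of $\hat P(w_i|s_i)$ over these blocks.

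A phrase is determined by its whole blocks and two margins shorter than $K$. Since the transitions are deterministic, the products for distinct strings of $\ell$ blocks with the same initial state sum to at most one. Hence $\sum\pi/(\ell+1)^2\le2\qe\alpha^{2K}$, the sum being over the complete phrases. By Jensen's inequality and (P3),
\[
-\sum_i\log\hat P(w_i|s_i)\ge c'\log\frac{c'}{2\qe\alpha^{2K}}-2c'\log\Big(1+\frac n{c'}\Big)\ge(1-a)c\log c-o(n).
\]
Deleting the $o(b)$ steps of the path lowers the empirical conditional entropy by at most $o(K)$. This gives the first inequality in (\ref{ziv}). The same argument without states gives the second.

\medskip\noindent\emph{Step 2: The conditional leakage.}
Define a random input of length $n'\ge n$ as follows. Draw a state from the law of $S$, and lead the encoder to it with fewer than $\qe$ blocks. From then on, in state $s$, draw the next block from $P_{W|S}(\cdot|s)$. Counted from the moment of arrival, the sequence of states is stationary.

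Let $W_i$ and $Z_{(i)}$ be input block $i$ and the wiretapper's output during it. Let $\Sigma_i$ consist of the drawn state and all earlier input blocks. The output blocks are independent given the input, and $Z_{(i)}$ is independent of the earlier outputs given $\Sigma_i$. Therefore
\[
n'\es\ge\sum_i[H(Z_{(i)}|\Sigma_i)-H(Z_{(i)}|\Sigma_i,W_i)].
\]
The right side is the expected sum of $I(W;Z^M|S=s)$ over the states $s$ at the starts of the blocks after arrival. There are always at least $\lfloor n'/K\rfloor-\qe$ such blocks, so
\begin{equation}\label{condleak}
I(W;Z^M|S)\le K[\es+o(1)].
\end{equation}

\medskip\noindent\emph{Step 3: Single-letter form.}
Let $t$ be uniform on $\{1,\ldots,M\}$, and let $T=(t,S,Y^{t-1})$ and $X=X_t$. The channels are memoryless and degraded, so
\[
I(X^M;Y^M)\le MI(X;Y),\quad I(X^M;Y^M|S)=MI(X;Y|T),\quad I(X^M;Z^M|S)\ge MI(X;Z|T).
\]
The last inequality holds because $H(Z_i|S,Z^{i-1})\ge H(Z_i|S,Y^{i-1})$. By (P1), applied given $S$,
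\[
I(W;Y^M|S)\le I(X^M;Y^M|S)-MI(X;Z|T)+I(W;Z^M|S).
\]
We also have
\[
H(W|S)\le I(W;Y^M|S)+H(W|Y^M),\qquad H(W)\le I(S;Y^M)+I(W;Y^M|S)+H(W|Y^M),
\]
where $H(W|Y^M)\le K[\Delta(\er)+o(1)]$ by (P2). Since $I(S;Y^M)+I(X^M;Y^M|S)=I(X^M;Y^M)$, (\ref{condleak}) gives
\begin{align*}
H(W|S)/K&\le\lambda[I(X;Y|T)-I(X;Z|T)]+\Delta(\er)+\es+o(1),\\
H(W)/K&\le\lambda[I(X;Y)-I(X;Z|T)]+\Delta(\er)+\es+o(1).
\end{align*}
The two brackets equal $I(X;Y|Z,T)$ and $I(T;Y)+I(X;Y|Z,T)$, so (\ref{ziv}) yields (\ref{d1}) and (\ref{d2}). Finally,
\[
jK/k\ge H(X^M|W,S)\ge I(X^M;Z^M|W,S)=I(X^M;Z^M|S)-I(W;Z^M|S),
\]
which yields (\ref{d3}).

\medskip\noindent{\bf Part (b).}
Let $D_1=2^{\lfloor k(1-a)\rho\rfloor}$, and let $D_0$ be the largest power of $3$ not exceeding $D_1^{a/(1-a)}$. Then $D_0D_1\le2^{k\rho}$, $D_0\le(D_0D_1)^a$, and $\log(D_0D_1)/k>\rho-\delta$ for large $k$.

\medskip\noindent\emph{Step 1: A superposition code} (cf.\ \cite{CK,WO}).
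Choose $R_1<I(X;Y|Z,T)$ and $R_0\ge0$, with $R_0<I(T;Y)$ or $R_0=0$, such that $\lambda R_1>(1-a)\rho$ and $\lambda(R_0+R_1)>\rho$. Let $j=\lceil mI(X;Z|T)\rceil$. Draw $2^{\lceil mR_0\rceil}$ cloud centers from $P_T^m$. For each, draw $2^{\lceil mR_1\rceil}$ bins of $2^j$ codewords from $P_{X|T}^m$. A bin is sent by choosing one of its codewords uniformly.

Since $R_1+I(X;Z|T)<I(X;Y|T)$, the average error probability of joint typicality decoding tends to zero. Consider the divergence of a bin's output law at the wiretapper from $P_{Z|T}^m$, conditioned on the cloud center. By Jensen's inequality over the other codewords of the bin, its mean is at most
\[
\bE\log\Big(1+2^{-j}\frac{P(Z^m|X^m)}{P(Z^m|T^m)}\Big)=O(\sqrt m),
\]
because the logarithm of the ratio has mean at most $j$ and variance $O(m)$.

By Markov's inequality, for large $k$ there is a codebook in which at least three quarters of the bins have error probability at most $\delta$ and divergence at most $k\delta$. Then, in at least half of the clouds, at least half of the bins are of this kind. So we can form at least $2^{m(R_0+R_1)-3}/D_1\ge D_0$ disjoint groups of $D_1$ such bins, each group lying in a single cloud. A pair $(d_0,d_1)$ is sent as bin $d_1$ of group $d_0$. Its output law is within divergence $k\delta$ of a law $Q_{d_0}$ that does not depend on $d_1$.

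\medskip\noindent\emph{Step 2: The sequence and the encoder.}
Identify $D_0D_1$ chunks with the pairs $(d_0,d_1)$. Let $L$ be the least integer with $(D_0D_1)^L\ge n$. Let the two coordinates of $u^n$ follow periodic de Bruijn sequences of order $L$. Their periods $D_0^L$ and $D_1^L$ are coprime, so no string of $L$ chunks repeats in $u^n$. A string of $k(L+1)$ source symbols thus occurs at most $k$ times, and (P4) gives $\rlz(u^n)\ge\rho-\delta$ for large $n$.

The encoder is a cyclic counter with $D_0^L\le(D_0D_1n)^a$ states. It generates $d_0$ from its state, reads $d_1$ from its input (using a default value if the chunk is not a pair), and sends $(d_0,d_1)$. The one-state decoder of Step 1 gives (\ref{rel}) with $\er=\delta$. For every input of length $n'$, the wiretapper's output law is within divergence $n'\delta$ of the same product of laws $Q_{d_0}$. This gives (\ref{sec}) with $\es=\delta$, and proves Theorem \ref{thm3}. $\Box$

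\end{document}
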